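\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\fK}{\mathfrak K}
\newcommand{\tX}{\widetilde X}
\newcommand{\tu}{\widetilde u}

\title{\bf A Short Proof of the Adapted Lifting Theorem\\ for Stochastic Evolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

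\begin{document}
\maketitle

\begin{abstract}
L\"u and Wang proved that a square-integrable strong trajectory of a linear control system with bounded predictable coefficients, starting from an adapted state and driven by an anticipating control, lifts to an adapted trajectory of the stochastic system with the same endpoints. Their theorem assumes the predictable representation property and a diffusion control that acts in every direction. We derive it, with the same estimates and convex constraints, from one identity obtained by conditioning the equation backward from its terminal value. A second short argument extends the theorem to mild trajectories of arbitrary $C_0$-semigroups.

The extension removes all regularity arguments from the four applications of L\"u and Wang. Three of them follow in a few lines from the deterministic estimates that those authors quote. For the fourth, mesh-independent null controllability on fine uniform one-dimensional grids, we prove the deterministic estimate by an elementary Carleman inequality, in place of relaxed controls, biorthogonal families and exterior powers.
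\end{abstract}

\section{Introduction}

This paper concerns the passage from samplewise deterministic controls to adapted controls. Fix $T>0$ and a complete filtered probability space $(\Omega,\cF,\bF,\mathbb P)$ with the usual conditions, carrying a cylindrical Wiener process $W$ on a Hilbert space $\fK$. Hilbert spaces are separable and are regarded as real. Our standing hypothesis is the \emph{predictable representation property}: each real square-integrable $\bF$-martingale differs from its initial value by a stochastic integral against $W$.

We write $\E_t=\E[\,\cdot\mid\cF_t]$. Given $0\le s<r\le T$ and a Hilbert space $E$, put
\[
\|Y\|_{2,E}^2=\E\int_s^r\|Y(t)\|_E^2\,dt,
\]
and omit $E$ when it is clear. The predictable processes of finite norm form the subspace $L^2_\bF(s,r;E)$ of $L^2(\Omega\times(s,r);E)$, and $\Pi=\Pi_E$ is the orthogonal projection onto it. A subscript $\cF_t$ on a space of random variables indicates $\cF_t$-measurability. The space $L^2_\bF(\Omega;C([s,r];E))$ consists of the continuous adapted processes with square-integrable supremum. The symbols $\cL$ and $\cL_2$ stand for bounded and Hilbert--Schmidt operators. An operator family $G(t,\omega)$ is \emph{bounded predictable} if $\|G\|_\infty=\operatorname{ess\,sup}\|G(t,\omega)\|$ is finite and $Gx$ is predictable for each fixed vector $x$.

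Let $\cA_0$ generate a $C_0$-semigroup $S_0$ on a Hilbert space $H$. Give its domain $\cD$ the graph norm, or an equivalent Hilbert norm, and set $M_0=\sup_{0\le t\le T}\|S_0(t)\|$. Let $U_1,U_2$ be Hilbert spaces, and let $N,B,C,D$ be bounded predictable families in $\cL(H)$, $\cL(U_1;H)$, $\cL(H;\cL_2(\fK;H))$ and $\cL(U_2;\cL_2(\fK;H))$, respectively. With $\cA=\cA_0+N$ and $f\in L^2_\bF(0,T;H)$, the control system is
\begin{equation}\label{eq:sto}
dX=(\cA X+Bu+f)\,dt+(CX+Dv)\,dW(t).
\end{equation}
It has a unique mild solution for square-integrable adapted initial data and square-integrable predictable controls \cite[Theorem~3.14]{LZ}. Freezing $\omega$ and deleting the noise leaves the deterministic system
\begin{equation}\label{eq:det}
\tX'=\cA\tX+B\tu+f.
\end{equation}
A control $\tu$ chosen for \eqref{eq:det} sample by sample usually anticipates the future.

The main result of L\"u and Wang \cite[Theorem~2.4]{LW} removes this anticipation when $D$ is the identity. For a strong trajectory of \eqref{eq:det}, the pair $X(t)=\E_t\tX(t)$, $u=\Pi\tu$ solves \eqref{eq:sto} for a suitable $v$ and has the same endpoints. Their proof, the only one known to us, starts with a four-step lemma. It builds a candidate forward from the initial state, corrects it by a martingale, identifies it with the conditional expectation, and computes its terminal value. Three commutation arguments, two of them through adjoint families, then identify the drift.

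We start from the terminal value instead. With $F=\Pi\tX'$, the definition of conditional expectation gives
\[
\E_t\tX(t)=\int_s^tF\,d\rho+\E_t\Bigl[\tX(r)-\int_s^rF\,d\rho\Bigr].
\]
This already exhibits the conditional expectation as a drift plus a martingale, so no candidate has to be built or identified. The drift is read off from the rule that a known factor can be taken out of a conditional expectation. This proves Theorem~\ref{thm:lift}, which is \cite[Theorem~2.4]{LW} in full.

We also shorten the route from the lifting to controllability. Theorem~\ref{thm:mild} lifts mild trajectories, and Lemma~\ref{lem:select} selects measurable controls by a weak limit. The resulting Corollary~\ref{cor:transfer} requires only samplewise reachability with a square-integrable cost. It gives the four applications of \cite{LW}, all with diffusion controls on the whole domain:
\begin{enumerate}[label=(\roman*)]
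\item Null controllability of stochastic parabolic equations follows from its deterministic counterpart without maximal regularity or a smoothing interval (Theorem~\ref{thm:par}).
\item On fine uniform one-dimensional grids with bounded diagonal potentials, mesh-independent null controllability has a short self-contained proof (Theorem~\ref{thm:mesh}). It uses neither the appendix of \cite{LW} nor the relaxed estimates of \cite{BL}.
\item In large time, the heat equation can be steered under box constraints to the endpoints of bounded random reference trajectories whose controls have a positive lower bound (Theorem~\ref{thm:box}).
\item Stochastic wave equations are exactly controllable whenever deterministic observability holds uniformly over bounded potentials (Theorem~\ref{thm:wave}).
\end{enumerate}

The probabilistic ideas used here are classical. That conditioning turns an absolutely continuous process into a semimartingale with conditioned drift is basic in filtering theory \cite{FKK}. The backward formula above is the one by which Pardoux and Peng \cite{PP} solve a backward equation with a given drift. Backward equations were linked to exact controllability by Peng \cite{Peng}; see also \cite{WYYY}. In Theorem~\ref{thm:mild} we represent the source term before integrating it in time, as Hu and Peng \cite{HP} do for backward evolution equations. Result (i) is due to Tang and Zhang \cite{TZ} for the Brownian filtration and smoother domains, and Liu \cite{Liu} earlier derived stochastic Carleman estimates from deterministic ones.

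For the deterministic semi-discrete heat equation in one dimension, uniform null controllability with time-independent coefficients was obtained in \cite{LoZ,ABM}. The Carleman estimates of Boyer and Le Rousseau \cite{BL} admit time-dependent potentials. They tie the large parameter to the mesh size and leave a small terminal error, which L\"u and Wang remove by a separate short-time analysis. We use a quadratic weight, for which no such tie is needed. Its commutator computation is modelled on Fern\'andez-Bertolin and Vega \cite[Lemma~2.1]{FV}; see \cite{FRS} for the heat operator on the full lattice. We adapt that computation to a Dirichlet boundary and to the singular time factor of Fursikov and Imanuvilov \cite{FI}.

Subsection~\ref{ss:strong} contains the entire proof of the lifting theorem. The remainder of Section~\ref{s:frame} treats mild trajectories and measurable selection. Sections~\ref{s:par}--\ref{s:wave} give the applications in the order listed.

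\section{Framework: Adapted Lifting and Measurable Selection}\label{s:frame}

Fix $0\le s<r\le T$. The projection $\Pi$ is conditional expectation given the predictable $\sigma$-field, under the normalized product measure on $\Omega\times(s,r)$. We use four standard facts.
\begin{enumerate}[label=(\alph*)]
\item $\Pi(GY)=G\,\Pi Y$ for every bounded predictable family $G$. By linearity and continuity it suffices to take $Y=\phi x$, with $\phi$ scalar and $x$ a fixed vector. Then $Gx$ is a bounded predictable factor and can be taken out.
\item If $X$ is predictable and $X(t)=\E_tY(t)$ for each $t$, then $X=\Pi Y$. This follows from Fubini's theorem, because the section of a predictable set at time $t$ lies in $\cF_t$.
\item Conditional expectations preserve membership in a fixed closed convex set, since such a set is a countable intersection of closed half-spaces.
\item For $\eta\in L^2_{\cF_r}(\Omega;E)$ there is $Z\in L^2_\bF(s,r;\cL_2(\fK;E))$ with
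\[
\E_t\eta=\E_s\eta+\int_s^tZ\,dW\quad(s\le t\le r),\qquad \|Z\|_2^2=\E\|\eta-\E_s\eta\|_E^2.
\]
This is the standing hypothesis applied to each coordinate, together with It\^o's isometry.
\end{enumerate}

\subsection{Lifting of strong trajectories}\label{ss:strong}

\begin{theorem}[L\"u--Wang]\label{thm:lift}
Suppose that
\[
\tX\in L^2_{\cF_r}\bigl(\Omega;H^1(s,r;H)\cap L^2(s,r;\cD)\bigr),\qquad
\tu\in L^2_{\cF_r}(\Omega;L^2(s,r;U_1))
\]
satisfy \eqref{eq:det}, and that $\tX(s)$ is $\cF_s$-measurable. Put $u=\Pi\tu$. Then $X(t)=\E_t\tX(t)$ has a version in $L^2_\bF(\Omega;C([s,r];H))\cap L^2_\bF(s,r;\cD)$, equal to $\Pi_\cD\tX$ almost everywhere. For some $v\in L^2_\bF(s,r;\cL_2(\fK;H))$,
\begin{equation}\label{eq:lifted}
\begin{cases}
dX=(\cA X+Bu+f)\,dt+(CX+v)\,dW(t)&\text{in }(s,r),\\
X(s)=\tX(s),\qquad X(r)=\tX(r).
\end{cases}
\end{equation}
Moreover,
\begin{equation}\label{eq:bounds}
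\|X\|_{2,\cD}\le\|\tX\|_{2,\cD},\qquad \|u\|_2\le\|\tu\|_2,\qquad
\|v\|_2^2\le2(r-s)\|\tX'\|_{2,H}^2+2\|C\|_\infty^2\|\tX\|_{2,H}^2.
\end{equation}
Finally, let $K_H\subset H$ and $K_{U_1}\subset U_1$ be nonempty, closed and convex. If almost surely $\tX(t)\in K_H$ for all $t$, the same is true of $X$. If $\tu\in K_{U_1}$ almost everywhere, the same is true of $u$.
\end{theorem}

\begin{proof}
Put $F=\Pi\tX'$ and $\eta=\tX(r)-\int_s^rF\,d\rho$. For $\Gamma\in\cF_t$ the set $\Gamma\times(t,r)$ is predictable, so $F$ and $\tX'$ have the same integral over it. Hence, for every $t\in[s,r]$,
\begin{equation}\label{eq:key}
\E_t\tX(t)=\E_t\Bigl[\tX(r)-\int_t^r\tX'\,d\rho\Bigr]
=\E_t\Bigl[\tX(r)-\int_t^rF\,d\rho\Bigr]
=\int_s^tF\,d\rho+\E_t\eta .
\end{equation}
By (d) and Doob's inequality, the right side has a version $X\in L^2_\bF(\Omega;C([s,r];H))$ with $dX=F\,dt+Z\,dW$. The left side equals $\tX(t)$ at $t=s$ and at $t=r$, and (b) gives $X=\Pi_H\tX$. Applying (a) to the embedding $\cD\to H$, to $\cA$ and to $B$ yields $X=\Pi_\cD\tX$ and $F=\cA X+Bu+f$. Thus \eqref{eq:lifted} holds with $v=Z-CX$, in the strong and hence in the mild sense.

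At $t=s$, \eqref{eq:key} reads $\E_s\eta=\tX(s)$. Therefore
\[
\|Z\|_2^2=\E\Bigl\|\int_s^r(I-\Pi)\tX'\,d\rho\Bigr\|_H^2\le(r-s)\|\tX'\|_{2,H}^2,
\]
and \eqref{eq:bounds} follows because $\Pi$ is a contraction. By (c), the constraints pass to $u$ almost everywhere and to $X$ at rational times, hence at all times by continuity.
\end{proof}

\begin{remark}
The lift is the one obtained in \cite{LW}, and the two tools that remain in the proof are unavoidable. The projection occurs in the statement. The representation property is itself a consequence of the conclusion. Indeed, take $s=0$, $r=T$, $H=U_1=\R$, $B=1$, $\cA=C=f=0$ and $\tX(t)=t\eta$. For $m(t)=\E_t\eta$ we have $X=tm$ and $u=m$, so \eqref{eq:lifted} and the product rule give $t\,dm=v\,dW$.
\end{remark}

\subsection{Lifting of mild trajectories}

Deterministic control theory usually provides mild solutions. These can be lifted directly if (d) is applied to the whole source term, regarded as a single random variable.

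\begin{theorem}\label{thm:mild}
Let $\tu\in L^2_{\cF_r}(\Omega;L^2(s,r;U_1))$, and let $\tX\in L^2_{\cF_r}(\Omega;C([s,r];H))$ be almost surely a mild solution of \eqref{eq:det}, with $\tX(s)$ $\cF_s$-measurable. Then $X(t)=\E_t\tX(t)$ has a continuous version. It solves \eqref{eq:lifted} in the mild sense with $u=\Pi\tu$ and some $v\in L^2_\bF(s,r;\cL_2(\fK;H))$, and
\begin{gather*}
\E\sup_t\|X(t)\|_H^2\le4\,\E\sup_t\|\tX(t)\|_H^2,\qquad \|u\|_2\le\|\tu\|_2,\\
\|v\|_2\le M_0\sqrt{r-s}\,\|N\tX+B\tu\|_{2,H}+\|C\|_\infty\|\tX\|_{2,H}.
\end{gather*}
Convex constraints are preserved as in Theorem~\ref{thm:lift}.
\end{theorem}

\begin{proof}
Let $\cH=L^2(s,r;H)$ and $L_t\phi=\int_s^tS_0(t-\rho)\phi(\rho)\,d\rho$. The operators $L_t:\cH\to H$ are strongly continuous in $t$ and have norm at most $M_0\sqrt{r-s}$. With $g=N\tX+B\tu+f\in L^2_{\cF_r}(\Omega;\cH)$, the hypothesis reads $\tX(t)=S_0(t-s)\tX(s)+L_tg$.

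\textbf{Step 1. Represent the source.}
Consider the $\cH$-valued martingale $m(t)=\E_t[g-\Pi g]$. For $\Gamma\in\cF_t$ and $\phi\in\cH$, the process $\mathbf 1_\Gamma\mathbf 1_{(t,r)}\phi$ is predictable, hence orthogonal to $g-\Pi g$. Thus $\mathbf 1_{(t,r)}m(t)=0$, and in particular $m(s)=0$. By (d), we may take $m(t)=\int_s^tK\,dW$, where $\|K\|_2=\|g-\Pi g\|_2\le\|N\tX+B\tu\|_2$.

It\^o's isometry gives $\mathbf 1_{(t,r)}K(\tau)=0$ for almost every $(\omega,\tau)$ with $\tau<t$. Taking all rational $t$, we see that, almost everywhere, the functions in the range of $K(\tau)$ vanish on $(\tau,r)$. Consequently,
\begin{equation}\label{eq:factor}
L_tK(\tau)=S_0(t-\tau)Z(\tau)\quad\text{for }t\ge\tau,\qquad\text{where }Z(\tau)=L_\tau K(\tau).
\end{equation}
The process $Z$ is predictable, and $\|Z\|_2\le M_0\sqrt{r-s}\,\|K\|_2$.

\textbf{Step 2. Condition the mild formula.}
Since $L_t\Pi g$ is $\cF_t$-measurable,
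\[
\E_t\tX(t)=S_0(t-s)\tX(s)+L_t\Pi g+L_tm(t).
\]
The right side is a continuous version $X$, with the required endpoints. By (b) and (a), $\Pi g=NX+Bu+f$. By \eqref{eq:factor}, $L_tm(t)=\int_s^tS_0(t-\tau)Z(\tau)\,dW(\tau)$. This is the mild form of \eqref{eq:lifted} with $v=Z-CX$, and the bounds on the controls follow. The bound on $X$ is Doob's inequality applied to $\|X(t)\|_H\le\E_t\sup_\rho\|\tX(\rho)\|_H$. The constraints follow from (c) as before.
\end{proof}

\subsection{Measurable selection and controllability}

Propositions~2.1 and~2.2 of \cite{LW} show that minimum-norm controls are measurable. For controllability it is enough to find some measurable control with the right mean cost. We use the familiar first-index choice from a dense sequence, which \cite{LW} also applies to solution operators.

\begin{lemma}\label{lem:select}
Let $\cK$ be a nonempty closed convex subset of a Hilbert space $U$. Let $\Lambda:\Omega\to\cL(U;H)$ be uniformly bounded, with $\Lambda w$ $\cF_T$-measurable for each $w\in U$. Let $b\in L^2_{\cF_T}(\Omega;H)$ and $q\in L^2_{\cF_T}(\Omega)$. Suppose that for almost every $\omega$ some $w\in\cK$ satisfies $\Lambda(\omega)w=b(\omega)$ and $\|w\|\le q(\omega)$. Then there is a $\cK$-valued $\tu\in L^2_{\cF_T}(\Omega;U)$ with $\Lambda\tu=b$ and $\E\|\tu\|^2\le\E q^2$.
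\end{lemma}

\begin{proof}
Fix a dense sequence in $\cK$. Let $u_k(\omega)$ be its first term $w$ with $\|\Lambda(\omega)w-b(\omega)\|<1/k$ and $\|w\|<q(\omega)+1/k$. The $u_k$ are defined almost surely, are measurable, and are bounded in $L^2_{\cF_T}(\Omega;U)$. Any weak cluster point $\tu$ has the required properties, because $\Lambda$ acts boundedly on this space, the $\cK$-valued elements form a closed convex set, and the norm is weakly lower semicontinuous.
\end{proof}

Suppose that $D$ has a bounded predictable right inverse $R$. Replacing $v$ by $Rv$ then turns \eqref{eq:lifted} into \eqref{eq:sto} without changing the state. Applied to Theorem~\ref{thm:lift}, this gives \cite[Corollaries~2.5 and~2.6]{LW}. Applied to Theorem~\ref{thm:mild}, it gives the following statement, in which the samplewise trajectories need be neither regular nor measurable in $\omega$.

\begin{corollary}\label{cor:transfer}
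Assume that $D$ has a bounded predictable right inverse $R$. Let $X_0\in L^2_{\cF_0}(\Omega;H)$, $\xi\in L^2_{\cF_T}(\Omega;H)$ and $q\in L^2_{\cF_T}(\Omega)$. Suppose that, for almost every $\omega$, a control of norm at most $q(\omega)$ in $L^2(0,T;U_1)$ steers the mild solution of \eqref{eq:det} from $X_0(\omega)$ to $\xi(\omega)$. Then predictable controls $(u,v)$ steer \eqref{eq:sto} from $X_0$ to $\xi$, with
\begin{equation}\label{eq:cost}
\E\sup_{0\le t\le T}\|X(t)\|_H^2+\|u\|_2^2+\|v\|_2^2
\le\cC\bigl(\E\|X_0\|_H^2+\E q^2+\|f\|_2^2\bigr).
\end{equation}
Here $\cC$ depends only on $T$, $M_0$ and the bounds of $N,B,C,R$. If the samplewise controls lie in a fixed closed convex set $\cK\subset L^2(0,T;U_1)$, then $(X,u)$ can be taken to be the lift of a pair $(\tX,\tu)$ with $\tu\in\cK$ almost surely.
\end{corollary}

\begin{proof}
For $\cF_T$-measurable data, the Picard iterates of the mild form of \eqref{eq:det} are $\cF_T$-measurable and converge in $C([0,T];H)$ for almost every $\omega$. Gronwall's inequality bounds the solution by the data, uniformly in $\omega$. The terminal value is therefore $X_T^0+\Lambda\tu$, where $X_T^0\in L^2_{\cF_T}(\Omega;H)$ and $\Lambda$ is as in Lemma~\ref{lem:select}. Apply that lemma with $b=\xi-X_T^0$, taking for $\cK$ the whole space if there is no constraint. Lift the resulting pair by Theorem~\ref{thm:mild}, and replace $v$ by $Rv$.
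\end{proof}

\section{Null controllability for stochastic parabolic equations}\label{s:par}

In all the applications, $W$ is a real Brownian motion, $D=R=I$ and $f=0$. Let $G\subset\R^d$ be a bounded $C^2$ domain and $G_0\subset G$ a nonempty open set. Put $H=L^2(G)$ and $U_1=L^2(G_0)$, and let $B$ be extension by zero. With homogeneous Dirichlet conditions, consider
\begin{equation}\label{eq:par}
dy=\bigl(\operatorname{div}(A\nabla y)+\mathbf b\cdot\nabla y+a_1y+Bu\bigr)\,dt+(a_2y+v)\,dW(t).
\end{equation}
The matrix $A\in C^2(\overline G;\R^{d\times d})$ is symmetric with $A\ge\lambda I$ for some $\lambda>0$, and $\mathbf b\in W^{1,\infty}(G;\R^d)$. The coefficients $a_1,a_2$ are jointly measurable and predictable in $(\omega,t)$. Let $M$ bound $\|A\|_{W^{2,\infty}}$, $\|\mathbf b\|_{W^{1,\infty}}$, $|a_1|$ and $|a_2|$.

We use the same deterministic theorem as \cite{LW}, namely \cite[Theorem~2.1 and Corollary~2.1]{IY}. It states that, without the noise term and for any deterministic potential bounded by $M$, each $y_0\in H$ can be steered to zero at time $T$ by a control of norm at most $\kappa\|y_0\|_H$, where $\kappa=\kappa(T,G,G_0,\lambda,M)$.

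\begin{theorem}[{\cite[Theorem~3.1]{LW}}]\label{thm:par}
For every $T>0$ and $y_0\in L^2_{\cF_0}(\Omega;H)$, there are predictable controls that steer \eqref{eq:par} from $y_0$ to zero at time $T$ and satisfy
\[
\|u\|_2^2+\|v\|_2^2\le\cC(T,G,G_0,\lambda,M)\,\E\|y_0\|_H^2.
\]
\end{theorem}

\begin{proof}
Let $\cA_0=\operatorname{div}(A\nabla\,\cdot\,)+\mathbf b\cdot\nabla$, and let $N,C$ be multiplication by $a_1,a_2$. Since $\langle\cA_0z,z\rangle\le M^2\|z\|^2/(4\lambda)$, we have $M_0\le e^{M^2T/(4\lambda)}$. Apply Corollary~\ref{cor:transfer} with $\xi=0$ and $q=\kappa\|y_0\|_H$. The variational solution of \eqref{eq:par} is mild, so it is the solution obtained here.
\end{proof}

\section{Mesh-independent null controllability in one dimension}\label{s:mesh}

\subsection{The semi-discrete system}

Let $h=1/(n+1)$ and $x_j=jh$. For $z\in\R^n$, set $z_0=z_{n+1}=0$ and
\[
(A_hz)_j=h^{-2}(2z_j-z_{j-1}-z_{j+1}),\qquad1\le j\le n.
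\]
Fix a nonempty open interval $\cO\subset(0,1)$. Let $B_h$ extend by zero a vector indexed by the nodes in $\cO$. Consider
\begin{equation}\label{eq:mesh}
dy+A_hy\,dt=(Q_hy+B_hu)\,dt+(C_hy+v)\,dW(t),
\end{equation}
where $Q_h$ and $C_h$ are predictable matrices of operator norm at most $M$, and $Q_h$ is diagonal. We use the Euclidean norm $|\cdot|$. The grid norms of \cite{LW} differ from it by the common factor $\sqrt h$, which cancels in every estimate.

\subsection{A Carleman estimate and deterministic observability}

For $\mu\ge4T$, set
\[
\tau(t)=\frac{\mu}{t(T-t)},\qquad \varphi_j(t)=\tau(t)\bigl(x_j+\tfrac12x_j^2-2\bigr),
\]
and regard $\varphi$ as a diagonal matrix. Direct computation gives
\begin{equation}\label{eq:tau}
-2\tau\le\varphi_j\le-\frac\tau2,\qquad
|\tau'|\le\frac{T\tau^2}{\mu}\le\frac{\tau^2}4,\qquad
|\tau''|\le\frac{2T^2\tau^3}{\mu^2}\le\frac{\tau^3}8.
\end{equation}

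\begin{lemma}\label{lem:carl}
For every $n\ge1$, every $\mu\ge4T$ and every $z\in H^1(0,T;\R^n)$ with $z_n=0$,
\[
\int_0^T\tau^3|e^\varphi z|^2\,dt\le\int_0^T|e^\varphi(z'+A_hz)|^2\,dt.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Conjugate the operator.}
Put $w=e^\varphi z$ and $\theta_j=\varphi_{j+1}-\varphi_j=\tau h(1+x_j+h/2)$ for $0\le j\le n$. Then $e^\varphi(z'+A_hz)=w'+Pw$, where $P=V-J$, the matrix $V=2h^{-2}I-\varphi'$ is diagonal, and
\[
(Jw)_j=h^{-2}\bigl(e^{-\theta_j}w_{j+1}+e^{\theta_{j-1}}w_{j-1}\bigr).
\]
The transpose $J^*$ is obtained by reversing the signs of the $\theta_j$. Expanding squares gives
\begin{equation}\label{eq:squares}
|w'+Pw|^2=|w'-P^*w|^2+2\frac d{dt}\langle Pw,w\rangle+\mathcal I,
\qquad \mathcal I=|Pw|^2-|P^*w|^2-2\langle P'w,w\rangle.
\end{equation}
Each of $-2\langle Vw,(J-J^*)w\rangle$ and $2\langle J'w,w\rangle$ equals $4h^{-2}\sum_j\theta_j'\sinh(\theta_j)w_jw_{j+1}$. Hence
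\begin{equation}\label{eq:I}
\mathcal I=|Jw|^2-|J^*w|^2+8h^{-2}\sum_{j=1}^{n-1}\theta_j'\sinh(\theta_j)\,w_jw_{j+1}+2\sum_{j=1}^n\varphi_j''w_j^2.
\end{equation}

\textbf{Step 2. Bound $\mathcal I$ from below.}
Set $\sigma_j=h^{-1}\sinh(\tau h(1+x_j))\ge\tau$ and $\Theta=\sum_j\sigma_j^2w_j^2$. Note that $\theta_j-\theta_{j-1}=\tau h^2$ and $\theta_j+\theta_{j-1}=2\tau h(1+x_j)$. Using $w_n=0$, $\theta_0>0$ and $\sum_jw_{j-1}w_{j+1}\le|w|^2$, we find
\begin{align*}
h^4\bigl(|Jw|^2-|J^*w|^2\bigr)
&=\sum_{j=1}^n\bigl[2\sinh(2\theta_{j-1})w_{j-1}^2-2\sinh(2\theta_j)w_{j+1}^2-4\sinh(\tau h^2)w_{j-1}w_{j+1}\bigr]\\
&\ge\sum_{j=1}^n\bigl[2\sinh(2\theta_j)-2\sinh(2\theta_{j-1})-4\sinh(\tau h^2)\bigr]w_j^2\\
&=4\sinh(\tau h^2)\sum_{j=1}^n\bigl[\cosh(\theta_j+\theta_{j-1})-1\bigr]w_j^2
\;\ge\;8\tau h^4\Theta.
\end{align*}
Next, $|\theta_j'|\le2h|\tau'|\le h\tau^2/2$ and $0<\sinh\theta_j\le h\sigma_{j+1}\le h\sigma_j\sigma_{j+1}/\tau$. The term containing $w_jw_{j+1}$ in \eqref{eq:I} therefore has modulus at most $4\tau\Theta$. By \eqref{eq:tau}, the last term has modulus at most $\tau^3|w|^2/2\le\tau\Theta/2$. Thus $\mathcal I\ge\tau\Theta\ge\tau^3|w|^2$.

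Finally, $\langle Pw,w\rangle=\langle A_hz-\varphi'z,e^{2\varphi}z\rangle$ tends to zero as $t\to0$ and as $t\to T$, by \eqref{eq:tau}. Integrate \eqref{eq:squares} over $(\varepsilon,T-\varepsilon)$ and let $\varepsilon\to0$.
\end{proof}

\begin{proposition}\label{prop:obs}
There are $h_0,\cC>0$, depending only on $\cO$, with the following property. If $h\le h_0$ and $Q(t)$ is measurable and diagonal with norm at most $M$, then every solution of $z'+A_hz=Qz$ satisfies
\[
|z(T)|^2\le\kappa^2\int_0^T|B_h^*z|^2\,dt,\qquad
\kappa=\exp\bigl(\cC(1+T^{-1}+M^{2/3}+MT)\bigr).
\]
\end{proposition}

\begin{proof}
Choose $[a,b]\subset\cO$ with $a<b$, a smooth $\chi$ equal to $1$ on $[0,a]$ and to $0$ on $[b,1]$, and $\zeta\in C_c^\infty(\cO)$ equal to $1$ near $[a,b]$. Take $h_0<\operatorname{dist}(\operatorname{supp}\zeta,\partial\cO)$ so small that $\zeta=1$ on $[a-h_0,b+h_0]$. Functions act on vectors by multiplication at the nodes. Put $F=A_h(\chi z)-\chi A_hz$.

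\textbf{Step 1. Apply the Carleman estimate on each side.}
Take $\mu=4T+T^2(1+M^{2/3})$. Then $\tau\ge16/T+4+4M^{2/3}$, so $\tau^3-2M^2\ge\tau^3/2\ge128/T$. We have $(\chi z)_n=0$ and $(\partial_t+A_h)(\chi z)=Q\chi z+F$. Lemma~\ref{lem:carl} and \eqref{eq:tau} give
\[
\frac{128}T\int_0^Te^{-4\tau}|\chi z|^2\,dt\le2\int_0^Te^{-\tau}|F|^2\,dt.
\]
The same bound holds for $(1-\chi)z$, by the reflection $j\mapsto n+1-j$, which commutes with $A_h$. Hence
\begin{equation}\label{eq:twosides}
\frac1T\int_0^Te^{-4\tau}|z|^2\,dt\le\int_0^Te^{-\tau}|F|^2\,dt.
\end{equation}

\textbf{Step 2. Estimate $F$ by the observation.}
Put $p=\zeta z$ and write $\partial p_j=(p_{j+1}-p_j)/h$. The vector $F$ involves $z$ only at nodes where $\zeta=1$, and
\[
F_j=-\partial\chi_j\,\partial p_j-\partial\chi_{j-1}\,\partial p_{j-1}-h^{-1}(\partial\chi_j-\partial\chi_{j-1})\,p_j.
\]
Since $\sum_{j=0}^n(\partial p_j)^2=\langle A_hp,p\rangle$, we get $|F|^2\le\cC(\langle A_hp,p\rangle+|p|^2)$. Expanding the quadratic form and using the equation,
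\[
\langle A_hp,p\rangle=\langle A_hz,\zeta^2z\rangle+\sum_{j=1}^{n-1}(\partial\zeta_j)^2z_jz_{j+1}
\le-\frac12\frac d{dt}|p|^2+\cC(1+M)|B_h^*z|^2.
\]
Multiply by $e^{-\tau}$ and integrate by parts. As $|(e^{-\tau})'|\le\tau^2e^{-\tau}/4\le1$ and $|p|\le\cC|B_h^*z|$, the right side of \eqref{eq:twosides} is at most $\cC(1+M)\int_0^T|B_h^*z|^2\,dt$. On the left side, restrict to $[T/4,3T/4]$, where $\tau\le6\mu/T^2$, and use the energy bound $|z(T)|\le e^{MT}|z(t)|$.
\end{proof}

\subsection{Stochastic null controllability}

\begin{theorem}[{cf.\ \cite[Theorem~4.5]{LW}}]\label{thm:mesh}
For $h\le h_0(\cO)$, $T>0$ and $y^0\in L^2_{\cF_0}(\Omega;\R^n)$, there are predictable controls that steer \eqref{eq:mesh} from $y^0$ to zero at time $T$ and satisfy
\[
\|u\|_2^2+\|v\|_2^2\le\cC(T,\cO,M)\,\E|y^0|^2.
\]
\end{theorem}

\begin{proof}
For fixed $\omega$, Proposition~\ref{prop:obs} with $Q(t)=Q_h(T-t,\omega)$ is the observability inequality for the adjoint system. The usual duality gives a deterministic null control of norm at most $q=\kappa|y^0|$. Apply Corollary~\ref{cor:transfer} with $\cA_0=-A_h$. Its constant is independent of $h$, because $M_0=1$ and $\|B_h\|\le1$.
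\end{proof}

The threshold $h_0$ depends only on $\cO$, whereas in \cite{LW} it also depends on $T$ and the coefficient bounds.

\section{Controllability to random targets under box constraints}\label{s:box}

Consider \eqref{eq:par} with $A=I$, $\mathbf b=0$, $a_1=0$ and $G_0\Subset G$. Let $\lambda_1$ be the first Dirichlet eigenvalue. By \cite[Theorem~3.1 and Remark~3.1]{FZ}, there is $\kappa=\kappa(G,G_0)$ such that the deterministic heat equation can be steered from any $z_0\in H$ to zero in unit time, by a control bounded pointwise by $\kappa\|z_0\|_H$. Given $R_0,\overline R_0>0$ and $0<\nu<R_1$, choose $T_+\ge2$ with
\[
\kappa e^{-\lambda_1(T_+-2)}\bigl(R_0+\overline R_0+R_1|G_0|^{1/2}\bigr)\le\nu/2.
\]
Let $\overline y$ solve $\overline y'=\Delta\overline y+B\overline u$ samplewise. Its data are $\cF_T$-measurable and satisfy $\|\overline y(0)\|_H\le\overline R_0$ and $\nu\le\overline u\le R_1$.

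\begin{theorem}[{\cite[Theorem~5.2]{LW}}]\label{thm:box}
Let $T\ge T_+$, and let $y_0$ be $\cF_0$-measurable with $\|y_0\|_H\le R_0$. There are predictable controls that steer $y$ from $y_0$ to $\overline y(T)$ and satisfy
\begin{equation}\label{eq:box}
\tfrac\nu2\,\mathbf 1_{(1,T)}(t)\le u(t,x)\le\bigl(R_1+\tfrac\nu2\bigr)\mathbf 1_{(1,T)}(t)\quad\text{almost everywhere}.
\end{equation}
The left side of \eqref{eq:cost} is at most $\cC(T,M)(R_0^2+R_1^2|G_0|)$. If $y_0\ge0$, then almost surely $y(t)\ge0$ for all $t$.
\end{theorem}

\begin{proof}
The deterministic construction is that of \cite[Proposition~5.1]{LW}, which follows \cite{LTZ,PZ}. Fix $\omega$, and use the control $0$ on $(0,1)$ and $\overline u$ on $(1,T-1)$. The distance to $\overline y$ is at most $R_0+\overline R_0+R_1|G_0|^{1/2}$ at time $1$, hence at most $\nu/(2\kappa)$ at time $T-1$. On $(T-1,T)$, add to $\overline u$ a null control for this difference, bounded by $\nu/2$.

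The resulting control lies in the closed convex set $\cK$ defined by \eqref{eq:box}. Apply Corollary~\ref{cor:transfer} with $q=2R_1(T|G_0|)^{1/2}$. The projection $\Pi$ preserves order by (c) and fixes deterministic functions, so it preserves \eqref{eq:box}. If $y_0\ge0$, the samplewise state is nonnegative by the maximum principle, and Theorem~\ref{thm:mild} preserves this constraint.
\end{proof}

\section{Exact controllability for stochastic wave equations}\label{s:wave}

Keep $G$ and $G_0$ from Section~\ref{s:par}, and let $H=H_0^1(G)\times L^2(G)$. Let $a,b_2,b_3$ be predictable and bounded by $M$ in $L^\infty(G)$, and let $b_1$ be predictable and bounded by $M$ in $W^{1,\infty}(G)$. With homogeneous Dirichlet conditions, consider
\begin{equation}\label{eq:wave}
\begin{cases}
dy=\widehat y\,dt+(b_1y+v_1)\,dW(t),\\
d\widehat y=(\Delta y+ay+\mathbf 1_{G_0}u)\,dt+(b_2y+b_3\widehat y+v_2)\,dW(t).
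\end{cases}
\end{equation}
Assume that there is $\kappa$ such that, for every deterministic potential $p(t,x)$ bounded by $M$, the Dirichlet solutions of $z_{tt}-\Delta z=pz$ with data in $L^2(G)\times H^{-1}(G)$ satisfy
\begin{equation}\label{eq:waveobs}
\|z(0)\|_{L^2(G)}^2+\|z_t(0)\|_{H^{-1}(G)}^2\le\kappa\int_0^T\!\!\int_{G_0}|z|^2\,dx\,dt.
\end{equation}
L\"u and Wang take this inequality from \cite[Theorem~1.4 and Remark~1.7]{FLL}, under their geometric condition on $G_0$ and for $T$ above their explicit threshold. With the same input, the next statement gives \cite[Theorem~6.1]{LW}.

\begin{theorem}\label{thm:wave}
Assume \eqref{eq:waveobs}. For $X_0\in L^2_{\cF_0}(\Omega;H)$ and $\xi\in L^2_{\cF_T}(\Omega;H)$, there are $u\in L^2_\bF(0,T;L^2(G_0))$ and $v=(v_1,v_2)\in L^2_\bF(0,T;H)$ that steer $X=(y,\widehat y)$ in \eqref{eq:wave} from $X_0$ to $\xi$. The left side of \eqref{eq:cost} is at most $\cC(T,G,M,\kappa)(\E\|X_0\|_H^2+\E\|\xi\|_H^2)$.
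\end{theorem}

\begin{proof}
By duality \cite{Lions} and the energy estimate, \eqref{eq:waveobs} gives samplewise exact controls of norm at most $q=\cC(\|X_0\|_H+\|\xi\|_H)$. The wave group is unitary on $H$. The families $N(y,\widehat y)=(0,ay)$ and $C(y,\widehat y)=(b_1y,b_2y+b_3\widehat y)$ are bounded predictable on $H$. Corollary~\ref{cor:transfer} applies.
\end{proof}

\end{document}
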